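# Data Order and Noise Equilibrium of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Wang, Li and Wu proved that, along the orbit of one exponential symmetry, the Noether flow of stochastic gradient descent (SGD) has a unique fixed point, the *noise equilibrium*. Their theorem concerns a frozen orbit. It leaves open whether SGD, which also moves across orbits, reaches this point. We settle the question for small constant learning rates, every finite-state data sampler, and all continuous symmetries: linear or not, commuting or not, with or without a Noether charge. The answer depends on one matrix $\Gamma$, the summed autocorrelation of the minibatch stream. If $\Gamma=0$, as for random reshuffling, then for every analytic loss the mean imbalance over $N$ steps in a compact set is $O(1/(N\eta^2)+\eta)$, where $\eta$ is the learning rate. Both terms are optimal. If $\Gamma\neq0$, as for sampling with replacement, there is a polynomial loss with a rescaling symmetry on which the mean imbalance stays bounded away from zero.

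## 1 Introduction

With learning rate $\eta$, weight decay $\gamma$ and minibatch losses $L_t$, SGD is the iteration

$$\theta_{t+1}=\theta_t-\eta\big(\nabla L_t(\theta_t)+2\gamma\theta_t\big).\tag{1}$$

Suppose that every per-sample loss is invariant under $\theta\mapsto e^{\lambda A}\theta$, with $A$ symmetric. Gradient noise and weight decay then give the charge $C=\theta^\top A\theta$ a drift $G$. The fixed point theorem of Ref. [1, Theorem 4.3] states that $G(e^{\lambda A}\theta)$ decreases in $\lambda$ and, unless it vanishes identically, has a unique zero $\lambda^*(\theta)\in[-\infty,\infty]$.

This suggests that SGD is attracted to the set $\lambda^*=0$. However, the orbit changes during training, and its fixed point may move as fast as the charge relaxes. The convergence result of Ref. [1, Theorem 4.5] assumes that the equilibrium charge is a drifted Brownian motion. Ref. [1] also asks for an extension to other types of symmetry. We address both problems for the iteration (1) itself.

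**Contribution.** We show that

1. noise equilibria attract SGD for all losses and all continuous symmetries if and only if an explicit matrix $\Gamma$ of the sampler vanishes;
2. in that case, for analytic losses, equilibration takes $O(\eta^{-2})$ steps and leaves an $O(\eta)$ residual, with no assumption on the Hessian, the critical set or the rank of the noise;
3. both orders are optimal for every such sampler other than full-batch descent;
4. for a non-commuting group of exponential symmetries, the same rate controls the distance to the joint fixed point, under a nondegeneracy condition.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 applies them. Proofs are in the Appendix.

## 2 Related Works

The closest work is Ref. [1]. Three later lines build on it. Ref. [2] derives balance conditions for linear symmetries at local minima of an entropic loss. Refs. [3, 4] minimize this loss for linear networks, and Ref. [4] notes that it does not prove convergence of SGD to the minimizers. Ref. [5] identifies the drift of a general charge with a derivative of the total noise, and Ref. [6] computes exact one-step drifts. These works describe the equilibria or the drift, whereas we bound the imbalance along trajectories.

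That reshuffling penalizes the trace of the gradient covariance is known from modified-loss expansions [7, 8]. The slow motion of SGD with independent noise is described in Ref. [9], near a regular manifold of minimizers and over $O(\eta^{-2})$ steps. Our bounds are uniform in the horizon and allow arbitrary singularities.

We borrow several ideas.

- Correctors built from the Poisson equation are standard in stochastic approximation [10], and one-sided autocorrelation sums are standard in homogenization [11].
- Subtracting a linearized noise process from SGD is the method of Ref. [12]. Our version uses bridges on an adaptive dyadic partition, which handles negative curvature and loses no logarithm.
- Lemma A.3 is the talweg argument of D'Acunto and Kurdyka [13].
- Proposition 4.6 adapts the convexity argument of Kempf and Ness [14], which Ref. [15] applied to the weight norm of linear networks.

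## 3 Preliminaries

**Setup and Notations.** The per-sample losses $\ell_1,\dots,\ell_n$ are $C^3$ on an open set $\Omega\subset\mathbb R^d$, and $L=\frac1n\sum_i\ell_i$. For $b\in\mathbb R^n$ we write $g[b]=\sum_ib_i\nabla\ell_i$.

The fixed point of Ref. [1] depends on the ratio of weight decay to learning rate. We therefore set $\gamma=\kappa\eta$ with $\kappa\ge0$ fixed.

**Sampler.** A *sampler* is an irreducible Markov chain $(X_t)$ on a finite set, with any initial state, together with a map $\Delta$ from states to $\{b\in\mathbb R^n:\sum_i b_i=0\}$. We require $\mathbb E_\pi\Delta=0$, where $\pi$ is the stationary law. With $\Delta_t=\Delta(X_t)$, the minibatch gradient is

$$\nabla L_t=\nabla L+g[\Delta_t].$$

Thus $\Delta_t$ is the vector of weights that the batch gives to the samples, minus the uniform weights. This covers sampling with replacement, random reshuffling and every periodic order, at any batch size. The minibatch covariance is

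$$\Sigma(\theta)=\mathbb E_\pi\big[g[\Delta]\,g[\Delta]^\top\big].$$

**Symmetry.** A *continuous symmetry* is a $C^1$ vector field $J$ on $\Omega$ such that $J\cdot\nabla\ell_i=0$ for every $i$.

## 4 Data Order and Noise Equilibria

### 4.1 Noether Flow of a General Symmetry

Define the *imbalance* of a symmetry $J$ and the *noise potential* by

$$G_J=\tfrac12\operatorname{Tr}[\Sigma\,DJ]-2\kappa\,\theta\cdot J,\qquad F=\tfrac14\operatorname{Tr}\Sigma+\kappa|\theta|^2 .$$

For an exponential symmetry we take $J=\nabla(\theta^\top A\theta)$ and write

$$G_A=\operatorname{Tr}[\Sigma A]-4\kappa\,\theta^\top A\theta .$$

Up to normalization, this is the function $G$ of Ref. [1].

In general, put $f=\sum_i\Delta_i\ell_i$. Differentiating $J\cdot\nabla f=0$ gives $J\cdot\nabla|\nabla f|^2=-2\nabla f^\top DJ\,\nabla f$. Averaging over $\pi$ yields

$$G_J=-J\cdot\nabla F,\tag{2}$$

an identity found for gradient fields in Ref. [5].

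**Definition 4.1.** A point $\theta$ is a *noise equilibrium* for $J$ if $G_J(\theta)=0$.

### 4.2 The Green–Kubo Matrix

The equilibria depend only on the law of a single batch. Whether SGD finds them depends on the order of the batches.

**Definition 4.2.** The *Green–Kubo matrix* of a sampler is

$$\Gamma=\tfrac12\mathbb E_\pi[\Delta_0\Delta_0^\top]+\lim_{r\uparrow1}\sum_{t\ge1}r^t\,\mathbb E_\pi[\Delta_0\Delta_t^\top].$$

It does not depend on the loss. Its symmetric part measures how fast the sample counts $\sum_{s<t}\Delta_s$ diffuse. Its antisymmetric part measures how fast they sweep out signed area.

### 4.3 The Attraction Theorem

For a compact set $B\subset\Omega$, let $\tau=\min\{t:\theta_t\notin B\}$. For a function $R$ on $B$, write

$$\langle R\rangle_N=\mathbb E\Big[\frac1N\sum_{t<N\wedge\tau}R(\theta_t)\Big].$$

**Theorem 4.3.** *Fix a sampler and $\kappa\ge0$.*

*(1) Let $\Gamma=0$. For all $C^3$ losses, every compact $B\subset\Omega$ and every continuous symmetry $J$, there are $K,\eta_0>0$ such that, for all $\eta\le\eta_0$, $N\ge1$ and $\theta_0\in B$,*

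$$\langle G_J^2\rangle_N\le K\Big(\frac1{N\eta^3}+\eta^2\Big).$$

*(2) If in addition the losses are real analytic, then also*

$$\langle|G_J|\rangle_N\le K\Big(\frac1{N\eta^2}+\eta\Big).$$

*(3) Conversely, let $\kappa>0$ and $\Delta\not\equiv0$. There are polynomial losses in at most four parameters with a rescaling symmetry $A$, a compact $B$, a point $\theta_0\in B$ and constants $c,\eta_0>0$ with the following property. For all $\eta\le\eta_0$, SGD never leaves $B$, and for all $N\ge\eta^{-2}$,*

$$\langle|G_A|\rangle_N\ge\begin{cases}c\big(\frac1{N\eta^2}+\eta\big)&\text{if }\Gamma=0,\\[2pt] c&\text{if }\Gamma\ne0.\end{cases}$$

Parts (1) and (2) hold on any compact set, from any initial point in it. They assume nothing about the motion of the equilibrium. Part (3) shows that the rate in (2) is optimal and that the condition $\Gamma=0$ is necessary.

**Remark 4.4.** The absolute value is the substance of the theorem. The *signed* drift of a bounded charge averages to zero by telescoping, even if SGD is rarely near equilibrium. In the examples of Part (3), every orbit through $B$ has a unique finite fixed point, as Ref. [1] asserts. When $\Gamma\ne0$, SGD keeps changing orbits and lags behind that point. Monotonicity along orbits therefore does not by itself imply attraction.

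With weight decay, the stopping time can be ignored for exponentially long runs.

**Proposition 4.5.** *Let $\Gamma=0$ and $\kappa>0$, and let the losses be analytic on $\mathbb R^d$. Suppose that gradient flow of $L$ from $\theta_0$ converges to a global minimizer. Then there are a ball $B$ and $c>0$ such that $\mathbb P(\tau\le N)\le Ne^{-c/\eta^2}$ for all small $\eta$ and all $N\ge1$.*

### 4.4 The Joint Fixed Point of a Symmetry Group

Let $\mathcal G$ be a matrix group that preserves $\Omega$ and every $\ell_i$. Assume that $\mathcal G=\mathcal K\exp(\mathfrak p)$, where $\mathcal K$ is a group of orthogonal matrices and $\mathfrak p$ is a linear space of symmetric matrices. The scaling, rescaling and double rotation groups of Ref. [1] have this form.

Call $\theta$ a *joint equilibrium* if $G_A(\theta)=0$ for all $A\in\mathfrak p$. With $\|\cdot\|$ the operator norm, define

$$\lambda^*(\theta)=\inf\{\|A\|:A\in\mathfrak p,\ e^A\theta\text{ is a joint equilibrium}\},$$

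$$\mu(\theta)=\min_{A\in\mathfrak p,\ \|A\|=1}\big(\operatorname{Tr}[\Sigma(\theta)A^2]+4\kappa|A\theta|^2\big).$$

For a single generator of norm one, $\lambda^*$ is the absolute value of the $\lambda^*$ of Ref. [1].

**Proposition 4.6.** *(1) The joint equilibria on an orbit are exactly the minimizers of $F$ on it. They exist if $\kappa>0$ and the orbit is closed in $\mathbb R^d$.*

*(2) If $\theta$ is a joint equilibrium, and $\kappa>0$ or $\mu(\theta)>0$, then the set of joint equilibria on $\mathcal G\theta$ is $\mathcal K\theta$.*

*(3) If $\Gamma=0$, the losses are analytic and $\mu>0$ on $B$, then for small $\eta$,*

$$\langle\min(\lambda^*,1)\rangle_N\le K\Big(\frac1{N\eta^2}+\eta\Big).$$

## 5 Applications

### 5.1 Common Samplers

**Proposition 5.1.** *For independent, identically distributed batches, $\Gamma=\frac12\mathbb E[\Delta\Delta^\top]$. For independent, identically distributed epochs $(\Delta_1,\dots,\Delta_m)$ with $\sum_s\Delta_s=0$,*

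$$\Gamma=\frac1{2m}\,\mathbb E\sum_{s<t}\big(\Delta_s\Delta_t^\top-\Delta_t\Delta_s^\top\big).$$

The last sum changes sign when an epoch is reversed, so $\Gamma=0$ whenever the law of an epoch is invariant under reversal.

For a fixed cyclic order, take samples $i,j,k$ from three successive batches of size $S$ in an epoch. The formula gives $(e_i-e_k)^\top\Gamma(e_j-e_k)=1/(2mS^2)$.

| Sampler | $\Gamma$ | Equilibria always attract |
|---|---|---|
| Random reshuffling | zero | yes |
| Alternating forward and backward passes | zero | yes |
| Sampling with replacement | nonzero, symmetric | no |
| Shuffle once, at least three batches | nonzero, antisymmetric | no |

### 5.2 Generalized Matrix Factorization

Suppose that the loss depends on two matrices only through $UW$, as for the query and key of an attention head. The rest of the model may be any analytic function. Write $\delta_U,\delta_W$ for the corresponding blocks of $g[\Delta]$.

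Apply Theorem 4.3(2) to a basis of the symmetric generators. Under random reshuffling, the matrix identity

$$\mathbb E_\pi[\delta_U^\top\delta_U-\delta_W\delta_W^\top]=4\kappa\,(U^\top U-WW^\top)$$

holds with mean error $O(1/(N\eta^2)+\eta)$, at any width and rank.

Here $\mu\ge4\kappa\,\lambda_{\min}(U^\top U+WW^\top)$. If this is positive on $B$, Proposition 4.6 shows that SGD tracks the equilibrium of its current orbit. That equilibrium is unique up to an orthogonal change of hidden basis.

### 5.3 Symmetries That Are Not Exponential

A sigmoid gate $w/(1+e^{-s})$ has the nonlinear symmetry $(\dot w,\dot s)=(w,-1-e^s)$. Its balance law is

$$\mathbb E_\pi|\delta_w|^2-e^s\,\mathbb E_\pi\delta_s^2=4\kappa\big(|w|^2-s(1+e^s)\big).$$

Two affine layers $U(Wx+b)+c$ have the symmetries $(\dot b,\dot c)=(a,-Ua)$, one for each vector $a$. These fields are not gradients, so they have no Noether charge. They still give a balance law,

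$$\mathbb E_\pi[\delta_U^\top\delta_c]=4\kappa\,(U^\top c-b).$$

When $\Gamma=0$, both laws are attained at the rates of Theorem 4.3.

## 6 Conclusion

Noise equilibria attract SGD, for all losses and all continuous symmetries, exactly when the Green–Kubo matrix of the sampler vanishes. For analytic losses the optimal rate is then $1/(N\eta^2)+\eta$.

The results have limitations. They concern time averages, and the lower bounds use positive weight decay. The constants depend on the loss and on the sampler, hence on the size of the dataset. Rectifier networks are covered only on compact sets that avoid the kinks. The regime in which the epoch length grows like $1/\eta$ is not treated.

## Appendix A: Proofs

Throughout, $\eta$ is small and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. We set

$$h=\eta^2,\qquad V=L/\eta+F .$$

Fix $\delta>0$ and a finite union of closed cubes $B'\subset\Omega$ that contains the $2\delta$-neighborhood of $B$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the losses, the sampler, $\kappa$, $B$ and $J$. They do not depend on $\eta$, $N$ or the initial state.

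### A.1 A Normal Form for SGD

Let $\mathcal T$ be the transition operator of the chain. By irreducibility, $I-\mathcal T$ is invertible on functions of mean zero. Let $\chi$ be the mean-zero solution of $\chi-\mathcal T\chi=\Delta$, and put $\chi_t=\chi(X_t)$. Definition 4.2 then reads

$$\mathbb E_\pi[\Delta(\chi-\Delta)^\top]=\Gamma-\tfrac12\mathbb E_\pi[\Delta\Delta^\top].\tag{3}$$

Since $\mathcal T\chi=\chi-\Delta$, it follows that

$$\Gamma+\Gamma^\top=\mathbb E_\pi[\chi\chi^\top-\mathcal T\chi\,(\mathcal T\chi)^\top]=\operatorname{Cov}_\pi(\chi_1-\chi_0+\Delta_0).\tag{4}$$

Also $\Gamma\mathbf 1=\Gamma^\top\mathbf 1=0$.

**Lemma A.1.** *Let $\Gamma=0$. There is an adapted process $\hat\theta_t=\theta_t+O(\eta)$, defined for $t\le\tau$, such that for $t<\tau$,*

$$\hat\theta_{t+1}=\hat\theta_t-h\big(\nabla V(\hat\theta_t)+\xi_t+O(\eta)\big).\tag{5}$$

*Here $\xi_t$ is $\mathcal F_{t+1}$-measurable, $|\xi_t|\lesssim1$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$.*

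*Proof.* By (4), $\chi_{t+1}=\chi_t-\Delta_t$ on every possible transition. Put $\theta'_t=\theta_t-\eta\,g[\chi_t](\theta_t)$. The terms $\eta\,g[\Delta_t]$ cancel in the increment of $\theta'$, and Taylor expansion gives

$$\theta'_{t+1}=\theta'_t-\eta\nabla L(\theta'_t)+\eta^2Y(\theta_t,X_t)+O(\eta^3),$$

where

$$Y=-2\kappa\theta-\nabla^2L\,g[\chi]+Dg[\chi-\Delta]\,(\nabla L+g[\Delta]).$$

Both $\chi$ and $\Delta$ have mean zero. Hence (3) with $\Gamma=0$ gives

$$\mathbb E_\pi Y=-2\kappa\theta-\tfrac12\mathbb E_\pi\big[Dg[\Delta]\,g[\Delta]\big]=-\nabla F .$$

Let $Z(\theta,\cdot)$ be the mean-zero solution of $Z-\mathcal TZ=Y+\nabla F$. It is $C^1$ in $\theta$. Then (5) holds with

$$\hat\theta_t=\theta'_t+\eta^2Z(\theta_t,X_t),\qquad \xi_t=\mathcal TZ(\theta_t,X_t)-Z(\theta_t,X_{t+1}).\qquad\square$$

We set $\xi_t=0$ for $t\ge\tau$.

### A.2 Removing the Noise

The Hessian of $V$ has size $1/\eta$, so the usual descent lemma applied to (5) leaves a residual of order $\sqrt\eta$. To reach order $\eta$, we replace the trajectory by a nearby curve.

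Let $N_0$ be the power of two with $hN_0\in(t_0/2,t_0]$, where $t_0\le1$ is a small constant fixed below. Let $N'$ be the largest multiple of $N_0$ not exceeding $N\wedge\tau$, and put $T=hN'$.

**Lemma A.2.** *Let $\Gamma=0$. There are a piecewise linear curve $y:[0,T]\to B'$, a step function $e$, and a random variable $R\ge T$ with $\mathbb ER\lesssim hN$, such that $v=|\nabla V(y)|+|\dot y|$ satisfies*

$$\frac{d}{ds}V(y(s))\le|e|^2-\frac{v^2}8\quad\text{a.e.},\tag{6}$$

$$\int_0^T|e|^2\lesssim\eta\int_0^Tv+\eta^2R,\tag{7}$$

$$h\sum_{t<N'}|\theta_t-y(th)|^2\lesssim\eta^2R.\tag{8}$$

*Proof.* A *block of generation $j$* is a dyadic interval of $2^{-j}N_0$ consecutive steps. Such a block $I$ has $h|I|\le2^{-j}$.

*Step 1: a bridge on each block.* Let $I=\{k,\dots,l-1\}$ be a block with $k<\tau$, and put $H=\nabla^2L(\hat\theta_k)$. Work in one coordinate of an orthonormal eigenbasis of $H$, with eigenvalue $\lambda$.

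Put $\omega_t=(1-\eta\lambda)^{-(t-k+1)}$. Let $(\bar\xi_t)_{t\in I}$ be the orthogonal projection of $(\xi_t)_{t\in I}$ onto the line spanned by $(\omega_t)_{t\in I}$. Define

$$z_k=0,\qquad z_{t+1}=(1-\eta\lambda)z_t-h(\xi_t-\bar\xi_t).$$

Since $\xi-\bar\xi$ is orthogonal to $\omega$,

$$z_t=-h\sum_{k\le s<t}\frac{\omega_s}{\omega_{t-1}}(\xi_s-\bar\xi_s)=h\sum_{t\le s<l}\frac{\omega_s}{\omega_{t-1}}(\xi_s-\bar\xi_s).$$

In particular $z_l=0$. The weights are monotone and lie in $[0,1]$ in the first sum if $\lambda\ge0$, and in the second if $\lambda<0$. Abel summation and Cauchy–Schwarz therefore give

$$|z_t|\le2h\max_{t'\le l}\Big|\sum_{k\le s<t'}\xi_s\Big|+2h\Big(|I|\sum_{s\in I}\bar\xi_s^2\Big)^{1/2}.\tag{9}$$

Do this in every coordinate, and from now on let $z_t$ and $\bar\xi_t$ denote the resulting vectors. Projection does not increase norms, so (9) gives $|z_t|\lesssim h|I|\le t_0$ surely. Fix $t_0$ so that $|z_t|\le\delta$.

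Define

$$\zeta_I=1+\sum_{t\in I}|\bar\xi_t|^2+\frac{\max_t|z_t|^2}{h^2|I|},$$

and put $\zeta_I=1$ if $k\ge\tau$. In each coordinate, $\sum_t\bar\xi_t^2=(\sum_t\omega_t\xi_t)^2/\sum_t\omega_t^2$. The weights and the eigenbasis are $\mathcal F_k$-measurable. By the maximal Azuma–Hoeffding inequality and (9), there is thus a constant $M\ge1$ with

$$\mathbb P(\zeta_I>s)\le Me^{-s/M}\quad\text{for all }s>0.$$

Call a block of generation $j$ *exceptional* if $\zeta_I>M(j+1)$. Let $\Xi$ be the sum of $\zeta_I^2$ over all exceptional blocks in $[0,N')$, and put $R=N'/N_0+\Xi$. Then $R\ge T$, and

$$\mathbb E\,\Xi\lesssim\frac N{N_0}\sum_j2^j(j+1)^2e^{-j}\lesssim hN .$$

Hence $\mathbb ER\lesssim hN$. On every block,

$$|z_t|^2\le\eta^22^{-j}\zeta_I.\tag{10}$$

On a block that is not exceptional, this gives $|z_t|\le M\eta$.

*Step 2: an adaptive partition.* Start from the blocks of generation zero in $[0,N')$. Split a block of generation $j$ with first index $k$ into its two halves if

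$$\max_{t\in I}|\hat\theta_t-\hat\theta_k|>2^{j+1}M\eta,$$

and repeat. Singletons are never split. The blocks that remain, the *leaves*, partition $[0,N')$.

On each leaf use its own bridge $z$, and put $y_t=\hat\theta_t-z_t$. The definitions agree at the endpoints, where $z$ vanishes. Interpolate linearly, with $y(th)=y_t$. This curve lies in $B'$. The partition depends on the future, but all remaining estimates are pathwise.

Summing (10) over the leaves gives (8).

By (5), $y_{t+1}=y_t-h(\nabla V(y_t)+e_t)$, where

$$e_t=\bar\xi_t+\nabla V(\hat\theta_t)-\nabla V(y_t)-Hz_t/\eta+O(\eta).$$

The maps $\nabla^2L$ and $\nabla F$ are Lipschitz on $B'$. So on a leaf $I$ of generation $j$, using (10),

$$|e_t-\bar\xi_t|\lesssim\eta+|z_t|+(2^j\eta+|z_t|)\,|z_t|/\eta\lesssim\eta\,2^{j/2}\zeta_I .$$

Therefore

$$h\sum_{t\in I}|e_t|^2\lesssim\eta^2\zeta_I^2.\tag{11}$$

Put $e=e_t$ on $(th,th+h)$. The Lipschitz constant of $\nabla V$ is $O(1/\eta)$, so $|\dot y+\nabla V(y)|\le|e|+O(\eta)|\dot y|$. Inserting this in

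$$2\,\nabla V\cdot\dot y=|\dot y+\nabla V|^2-|\dot y|^2-|\nabla V|^2$$

gives (6).

*Step 3: counting the leaves.* Let $I$ be a block of generation $j$ that was split. Let $\Lambda_I$ be the length of $y$ over $I$, and let $\Xi_I$ be the part of $\Xi$ that comes from sub-blocks of $I$.

At the first index of $I$ we have $z=0$. Throughout $I$ we have $|z_t|\le M\eta+\eta\,\Xi_I$, by (10). The splitting rule thus implies

$$2^jM\eta\le\Lambda_I+\eta\,\Xi_I .$$

Blocks of one generation are disjoint, so at most $2^{-j}(\eta^{-1}\int v+\Xi)$ blocks of generation $j$ are split. There are at most twice as many leaves of generation $j+1$. Consequently,

$$\sum_{\text{leaves}}\zeta_I^2\le\Xi+M^2\frac{N'}{N_0}+2M^2\sum_{j\ge0}\frac{(j+2)^2}{2^j}\Big(\frac1\eta\int_0^Tv+\Xi\Big)\lesssim\frac1\eta\int_0^Tv+R .$$

Together with (11), this proves (7). $\square$

### A.3 Proof of Theorem 4.3, Parts (1) and (2)

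Part (2) needs one geometric estimate. Let

$$\phi_\eta(r)=\min\{|\nabla V(\theta)|:\theta\in B',\ V(\theta)=r\},\qquad\min\emptyset=\infty .$$

**Lemma A.3.** *For analytic losses, $\int_{\mathbb R}dr/\phi_\eta(r)\lesssim1$. Moreover, the number of components of $\{\phi_\eta\le\beta\}$ is bounded uniformly in $\eta$ and $\beta$.*

*Proof.* The functions $V$ and $\nabla V$ of $(\theta,\eta)\in B'\times(0,1)$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three facts about this structure [16].

- A definable family of nonempty sets has a definable selection.
- The sets of a definable family have a bounded number of components.
- In a definable family of functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone.

The second fact gives the last assertion. By the first, choose a definable minimizer $\sigma_\eta(r)\in B'$ in the definition of $\phi_\eta(r)$. The third fact, applied to its bounded coordinates, gives $\int|\sigma_\eta'|\,dr\lesssim1$.

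Differentiating $V(\sigma_\eta(r))=r$ gives $1\le\phi_\eta(r)\,|\sigma_\eta'(r)|$ at all but finitely many points of $V(B')$. The claim follows. $\square$

We can now prove the upper bounds.

*Proof of (1) and (2).* By (2) and $J\cdot\nabla L=0$, we have $G_J=-J\cdot\nabla V$. The function $G_J$ does not depend on $\eta$ and is Lipschitz on $B'$. Hence, for $t<N'$ and $s\in(th,th+h)$,

$$|G_J(\theta_t)|\lesssim v(s)+|\theta_t-y(th)|.\tag{12}$$

There are fewer than $N_0$ steps in $[N',N\wedge\tau)$. They contribute $O(1)$ to both $h\sum G_J^2$ and $h\sum|G_J|$.

For Part (1), integrate (6), and use (7) and $|V|\lesssim1/\eta$:

$$\int v^2\lesssim\frac1\eta+\eta\int v+\eta^2R .$$

Young's inequality and $T\le R$ absorb the middle term. With (8) and (12), this gives

$$h\sum_{t<N\wedge\tau}G_J(\theta_t)^2\lesssim\eta^{-1}+\eta^2R .$$

Take expectations and divide by $hN$.

For Part (2), let $\rho>0$ and define

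$$\varphi(r)=\int_{-\infty}^r\frac{dr'}{\phi_\eta(r')+\rho}.$$

By Lemma A.3, $0\le\varphi\lesssim1$ uniformly in $\rho$. Multiply (6) by $1/(\phi_\eta(V(y))+\rho)$, which lies between $1/(v+\rho)$ and $1/\rho$. Integrate, and use $v^2/(v+\rho)\ge v-\rho$:

$$\varphi(V(y(T)))-\varphi(V(y(0)))\le\frac1\rho\int|e|^2-\frac18\int(v-\rho).$$

Choose $\rho=16K_1\eta$, where $K_1$ is the constant in (7). Then $\int v\lesssim1+\eta R$.

By (8) and Cauchy–Schwarz, $h\sum_{t<N'}|\theta_t-y(th)|\lesssim\eta R$. So (12) gives

$$h\sum_{t<N\wedge\tau}|G_J(\theta_t)|\lesssim1+\eta R .$$

Take expectations and divide by $hN$. $\square$

### A.4 Proof of Theorem 4.3, Part (3)

We first describe long-run averages for an arbitrary sampler. Define

$$\mathcal A\Phi=-\nabla F\cdot\nabla\Phi+\sum_{i,j}\Gamma_{ij}\,\nabla\ell_i\cdot\nabla(\nabla\ell_j\cdot\nabla\Phi).$$

A *limit measure* is a weak limit of $\frac1N\sum_{t<N}\operatorname{Law}(\theta_t)$ along a sequence with $\eta\to0$ and $N\eta^2\to\infty$.

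**Lemma A.4.** *Suppose that SGD never leaves $B$ for small $\eta$, and let $\nu$ be a limit measure.*

*(a) If $a(\theta,X)$ is Lipschitz in $\theta$, then $\frac1N\sum_{t<N}\mathbb E\,a(\theta_t,X_t)\to\int\mathbb E_\pi a\,d\nu$ along the same sequence.*

*(b) The measure $\nu$ is carried by $\{\nabla L=0\}$.*

*(c) If $\Phi$ is smooth near $B$ and $\nabla\Phi\cdot\nabla L=0$, then $\int\mathcal A\Phi\,d\nu=0$.*

*Proof.* Let $\tilde a$ be the mean-zero solution of $\tilde a-\mathcal T\tilde a=a-\mathbb E_\pi a$. Since $|\theta_{t+1}-\theta_t|\lesssim\eta$,

$$\mathbb E\,(a-\mathbb E_\pi a)(\theta_t,X_t)=\mathbb E\,\tilde a(\theta_t,X_t)-\mathbb E\,\tilde a(\theta_{t+1},X_{t+1})+O(\eta).$$

Telescoping proves (a).

For a smooth $\Phi$, put $\Phi_t=(\Phi-\eta\,g[\chi_t]\cdot\nabla\Phi)(\theta_t)$. The point $\theta_{t+1}$ is $\mathcal F_t$-measurable, and $\mathbb E[\chi_{t+1}\mid\mathcal F_t]=\chi_t-\Delta_t$. Taylor expansion gives

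$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]=-\eta\,\nabla L\cdot\nabla\Phi+\eta^2a(\theta_t,X_t)+O(\eta^3),\tag{13}$$

where, with $\hat g=\nabla L+g[\Delta]$,

$$a=-2\kappa\,\theta\cdot\nabla\Phi+\tfrac12\hat g^\top\nabla^2\Phi\,\hat g+\hat g\cdot\nabla\big(g[\chi-\Delta]\cdot\nabla\Phi\big).$$

Take $\Phi=L$, sum the expectations of (13), and divide by $N\eta$. This gives $\int|\nabla L|^2d\nu=0$, which is (b).

Next, note that

$$\mathbb E_\pi\big[g[\Delta]\cdot\nabla(g[\Delta]\cdot\nabla\Phi)\big]=\operatorname{Tr}[\Sigma\nabla^2\Phi]+\tfrac12\nabla\operatorname{Tr}\Sigma\cdot\nabla\Phi .$$

With (3), this shows that $\mathbb E_\pi a=\mathcal A\Phi$ wherever $\nabla L=0$. For (c), sum the expectations of (13), divide by $N\eta^2$, and use (a) and (b). $\square$

*Proof of Part (3).* Let $u\in\mathbb R$, $w\in\mathbb R^2$ and $z=uw$. The losses will depend on $(u,w)$ only through $z$. They therefore have the rescaling symmetry with charge $C=u^2-|w|^2$. Write $G=G_A$.

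*Step 1: two models.* In both models $L=\epsilon_0L_0$, and the vectors $b,b'$ are orthogonal to $\mathbf 1$.

**Model I** is used if $\Gamma=0$ or $\Gamma+\Gamma^\top\ne0$. Choose $b$ with $\mathbb E_\pi(b\cdot\Delta)^2=1$ and put $q=b^\top\Gamma b$. If $\Gamma\ne0$, then by (4) we can arrange $q>0$. Add a fourth parameter $x$, and set

$$L_0=|z-e_1|^2,\qquad \ell_i=L+b_if,\qquad f=\epsilon\,p(x)(1+z_2),\qquad p(x)=1+x-\tfrac13x^3 .$$

**Model II** is used if $\Gamma$ is antisymmetric and nonzero. Choose $b,b'$ with $q=b^\top\Gamma b'\ne0$. If $b''\cdot\Delta\equiv0$ for a vector $b''$, then $b''^\top\Gamma=0$. So $b\cdot\Delta$ and $b'\cdot\Delta$ are linearly independent, and we may take them orthonormal in $L^2(\pi)$. With $s=\sqrt{1+|q|}$, set

$$L_0=(|z|^2-1)^2,\qquad \ell_i=L+\epsilon\,(b_iz_1+s\,b_i'z_2).$$

In this model $x$ denotes the angle of $w$.

*Step 2: an invariant set.* Let

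$$B=\{u>0,\ L_0\le\tfrac14,\ |C|\le1\},$$

with the further condition $|x|\le1$ in Model I. On $B$ we have $|z|\ge\frac12$ and $u^2+|w|^2=(C^2+4|z|^2)^{1/2}$, so $B$ is compact. On $B$, the gradient $\nabla L_0$ vanishes only where $L_0=0$.

Choose $\epsilon_0$, and then $\epsilon$, so small that every minibatch gradient $\hat g$ satisfies

$$|\hat g|^2\le\kappa\ \text{ on }B,\qquad \hat g\cdot\nabla L_0>0\ \text{ on }B\cap\{L_0\ge\tfrac18\}.$$

For small $\eta$, a step then preserves $u>0$ and $L_0\le\frac14$. It preserves $|C|\le1$ because

$$C(\theta_{t+1})=(1-2\kappa\eta^2)^2C(\theta_t)+\eta^2\hat g^\top A\hat g.\tag{14}$$

In Model I, $|x_{t+1}|\le|x_t|+O(\eta)(1-x_t^2)\le1$. So SGD never leaves $B$.

*Step 3: the transient.* Start at a point of $B$ with $C=1$. By (14), $C\ge\frac12$ for $t\le1/(10\kappa\eta^2)$. During this time $|G|\ge4\kappa C-\operatorname{Tr}\Sigma\ge\kappa$. Hence

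$$\langle|G|\rangle_N\gtrsim\frac1{N\eta^2}\qquad(N\ge\eta^{-2}).$$

This proves both lower bounds when $N\eta^2$ stays bounded. It remains to exclude sequences with $\eta\to0$ and $N\eta^2\to\infty$ along which $\langle|G|\rangle_N\to0$ (if $\Gamma\ne0$), or $\langle|G|\rangle_N/\eta\to0$ (if $\Gamma=0$). Such a sequence has a subsequence with a limit measure $\nu$, and $\nu$ is carried by $\{L_0=0,\ G=0\}$.

*Step 4: a criterion.* On $B\cap\{L_0=0\}$, the pair $(x,C)$ determines $\theta$. In both models $\nabla x$ and $\nabla C$ are orthogonal to $\nabla L$, so Lemma A.4(c) applies to every smooth $\Phi(x,C)$. By (2) and $\nabla\ell_i\cdot\nabla C=0$,

$$\mathcal A\Phi=\alpha\,\partial_x^2\Phi+\beta\,\partial_x\Phi+G\,\partial_C\Phi,$$

where

$$\alpha=\sum_{i,j}\Gamma_{ij}(\nabla\ell_i\cdot\nabla x)(\nabla\ell_j\cdot\nabla x),\qquad\beta=\mathcal Ax .$$

We claim that *if $\nu$ is carried by a set that has finitely many points for each value of $C$, then $\alpha=\beta=0$ at some point of that set.*

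To see this, take $\Phi=\psi(C)\Phi_0(x)$, where $\psi$ is arbitrary and $\Phi_0$ runs through a countable $C^2$-dense family. The last term of $\mathcal A\Phi$ vanishes $\nu$-almost everywhere. So for almost every value of $C$, the conditional law $\nu_C$ satisfies

$$\int(\alpha\Phi_0''+\beta\Phi_0')\,d\nu_C=0\quad\text{for all }\Phi_0 .$$

This law has finite support, and $\Phi_0'$ and $\Phi_0''$ can be prescribed freely on a finite set. Hence $\alpha=\beta=0$ at each atom, which proves the claim.

*Step 5: Model I.* Here $\Sigma=\nabla f\nabla f^\top$ and

$$G=\epsilon^2p(x)^2(w_2^2-u^2)-4\kappa C,\qquad\alpha=q\,(\partial_xf)^2,\qquad\beta=-2\kappa x+(q-\tfrac12)\,\nabla f\cdot\nabla\partial_xf .$$

The function $\partial_xf$ vanishes identically on the hyperplanes $x=\pm1$. Therefore $\beta=\mp2\kappa\ne0$ there.

Suppose that $q>0$. On $\{L_0=0\}$ we have $w_2=0$, and $u$ is a function of $C$. Since $p$ is positive and strictly increasing on $[-1,1]$, $G$ has at most one zero for each $C$. Moreover, $\alpha$ vanishes only at $x=\pm1$. This contradicts Step 4.

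Suppose that $\Gamma=0$. Taylor expansion gives

$$|G(\theta_t)|+|G(\theta_{t+1})|\ge\eta\,|\nabla G\cdot\hat g|(\theta_t,X_t)-O(\eta^2).$$

Since $\langle|G|\rangle_N/\eta\to0$, Lemma A.4(a) yields

$$\mathbb E_\pi|b\cdot\Delta|\int|\nabla G\cdot\nabla f|\,d\nu=0 .$$

On $\{L_0=0\}$ we have $\nabla G\cdot\nabla f=-2\epsilon^3p\,(p')^2u^2$. So $\nu$ is carried by $x=\pm1$, which again contradicts Step 4.

*Step 6: Model II.* The fields $\nabla z_i=w_i\partial_u+u\,\partial_{w_i}$ have the bracket

$$[\nabla z_1,\nabla z_2]=w_1\partial_{w_2}-w_2\partial_{w_1}=\partial_x .$$

Also $\operatorname{Tr}\Sigma=\epsilon^2\big(w_1^2+s^2w_2^2+(1+s^2)u^2\big)$. It follows that

$$\beta=\epsilon^2\big(qs-\tfrac14|q|\sin2x\big),\qquad G=\epsilon^2\big(|w|^2(1+|q|\sin^2x)-(1+s^2)u^2\big)-4\kappa C .$$

The function $\beta$ never vanishes. On $\{L_0=0\}$, both $u$ and $|w|>0$ are functions of $C$, so $G$ has at most four zeros for each $C$. This contradicts Step 4 and finishes the proof. $\square$

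### A.5 Proof of Proposition 4.5

Normalize $\min L=0$, and let $\bar\theta$ be the limit of the gradient flow. Put $r_0=1+\max_{|\theta-\bar\theta|\le1}F$. Let $B$ be a ball that contains, with margin one, the gradient flow trajectory and the set $\{\kappa|\theta|^2\le r_0+1\}$. The latter set contains the unit ball about $\bar\theta$.

*Reaching a bounded level of $V$.* The Łojasiewicz inequality [17] provides $\alpha\in(0,1)$ and a ball $U$ about $\bar\theta$, of radius at most one, on which $|\nabla L|\gtrsim L^\alpha$.

By (5), $\hat\theta_{t+1}=\hat\theta_t-\eta\nabla L(\hat\theta_t)+O(\eta^2)$ surely. By convergence of Euler's method, $\hat\theta_t$ reaches any prescribed neighborhood of $\bar\theta$ before time $\tau$, once $\eta$ is small.

While $\hat\theta_t\in U$ and $L(\hat\theta_t)>\eta$, we have $|\nabla L|\gtrsim\eta^\alpha\gg\eta$. Thus

$$L(\hat\theta_t)-L(\hat\theta_{t+1})\ge\tfrac12|\nabla L(\hat\theta_t)|\,|\hat\theta_{t+1}-\hat\theta_t|.$$

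By concavity of $r\mapsto r^{1-\alpha}$, this gives $|\hat\theta_{t+1}-\hat\theta_t|\lesssim L(\hat\theta_t)^{1-\alpha}-L(\hat\theta_{t+1})^{1-\alpha}$. If the prescribed neighborhood is small, telescoping shows that the process stays in $U$ up to the first time that $L\le\eta$. At that time $V\le r_0$.

*A barrier.* By Lemma A.3, the set $\{\phi_\eta\le\beta\}$ has measure $O(\beta)$ and a bounded number of components. So for a small constant $\beta$ there is an interval $[r_1,r_2]\subset[r_0,r_0+1]$, of length bounded below, on which $\phi_\eta>\beta$.

Write $V_t=V(\hat\theta_t)$ and $P_t=\nabla V(\hat\theta_t)$. From (5) and $\|\nabla^2V\|\lesssim1/\eta$,

$$V_{t+1}-V_t\le-h\big(\tfrac12|P_t|^2+P_t\cdot\xi_t\big)+O(h\eta).$$

By Hoeffding's lemma, for a small constant $c_1$,

$$\mathbb E\big[e^{c_1(V_{t+1}-V_t)/h}\mid\mathcal F_t\big]\le e^{-c_1|P_t|^2/4+O(\eta)} .$$

The right side is always at most $2$, and it is at most $1$ when $V_t\in[r_1,r_2]$. So the process $e^{c_1(V_t-r_1)/h}$ is at most $1$ at the end of the first phase, and it gains at most $1$ per step in conditional mean until $V_t>r_2$.

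By Markov's inequality, this happens by time $N$ with probability at most $(N+1)e^{-c_1(r_2-r_1)/h}$. Until then $\kappa|\hat\theta_t|^2\le V_t\le r_0+1$, so SGD remains in $B$. $\square$

### A.6 Proof of Proposition 4.6

For $Q\in\mathcal G$ we have $\Sigma(Q\theta)=Q^{-\top}\Sigma(\theta)Q^{-1}$. So $F$ is invariant under $\mathcal K$, and for $A\in\mathfrak p$,

$$\psi(\lambda):=F(e^{\lambda A}\theta)=\tfrac14\operatorname{Tr}[e^{-2\lambda A}\Sigma(\theta)]+\kappa\,\theta^\top e^{2\lambda A}\theta .$$

This is a nonnegative combination of exponentials, hence convex. Its derivatives at zero are

$$\psi'(0)=-\tfrac12G_A(\theta),\qquad\psi''(0)=\operatorname{Tr}[\Sigma A^2]+4\kappa|A\theta|^2 .$$

Since $\mathcal G=\mathcal K\exp\mathfrak p$, a point minimizes $F$ on its orbit exactly when all the $G_A$ vanish there. If $\kappa>0$, then $F\ge\kappa|\theta|^2$ attains its minimum on a closed orbit. This proves (1).

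Suppose that $\theta$ and $Oe^A\theta$ are both minimizers, with $O\in\mathcal K$. Then $\psi$ is constant on $[0,1]$, so $\psi''(0)=0$. Either hypothesis of (2) now gives $A\theta=0$, and hence $Oe^A\theta=O\theta$. This proves (2).

For (3), put $\bar G=\max\{|G_A|:A\in\mathfrak p,\ \|A\|=1\}$, and suppose that $\bar G\le\mu/4$ at $\theta$. For $\|A\|=1$ and $0\le\lambda\le\frac12$ we have $\psi''(\lambda)\ge\mu/e$. Thus $\psi'\ge0$ at $\lambda=2\bar G/\mu$, and by convexity also beyond that point.

So $A\mapsto F(e^A\theta)$ attains its minimum over $\mathfrak p$ in the ball $\|A\|\le2\bar G/\mu$. By (1), $\lambda^*\le2\bar G/\mu$. In all cases, therefore,

$$\min(\lambda^*,1)\le4\bar G/\mu .$$

The continuous function $\mu$ is bounded below on $B$. Applying Theorem 4.3(2) to a basis of $\mathfrak p$ proves (3). $\square$

### A.7 Proof of Proposition 5.1

For independent batches, all terms with $t\ge1$ in Definition 4.2 vanish.

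For epochs, take as the state the current epoch together with the position in it. Let $D$ be the sum of $\Delta$ over the earlier positions of the epoch. Each epoch sums to zero, so $D(X_{t+1})=D(X_t)+\Delta_t$ on every transition. Hence $\chi=\mathbb E_\pi D-D$, and (3) gives

$$\Gamma=-\frac1m\,\mathbb E\Big[\sum_{s<t}\Delta_t\Delta_s^\top+\frac12\sum_t\Delta_t\Delta_t^\top\Big].$$

Expanding $(\sum_t\Delta_t)(\sum_t\Delta_t)^\top=0$ gives $\sum_t\Delta_t\Delta_t^\top=-\sum_{s<t}(\Delta_s\Delta_t^\top+\Delta_t\Delta_s^\top)$. Substituting this yields the stated formula. $\square$
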